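# A Threshold for Evolvability over Unknown Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman proved that every concept class learnable from statistical queries (SQs) is evolvable in Valiant's model over any fixed distribution, and that this fails over the class of all distributions [Fel08]. We study what happens in between, when the distribution is an unknown product distribution on $\{-1,1\}^n$ whose coordinates have bias at most $\delta$.

We construct a single class that is SQ learnable in polynomial time over all distributions, yet needs resources $e^{\Omega(\delta^2n)}$ to be learned even weakly from correlational queries over these product distributions. In particular, it is not weakly evolvable once $\delta=\omega(\sqrt{\log n/n})$. For weak learning with $\sqrt{\log n/n}\le\delta\le 1/2$, the exponent is optimal up to a factor $O(\log(1/\delta))$. Conversely, if $\delta\le n^{-1/2-\alpha}$ for a constant $\alpha>0$, then every class efficiently SQ learnable over all distributions is evolvable over these product distributions to performance $1-O(n^{-\alpha/2})$. The lower bound is built from locally testable codes.

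## 1 Introduction

In Valiant's model of evolution [Val09], a hypothesis changes by random mutation, and selection sees only how well each mutant agrees with an unknown ideal function. Such a process can be simulated in Kearns' statistical query model [Kea98], and Valiant asked whether every SQ learnable class is evolvable.

Feldman [Fel08] identified evolvability with learning from *correlational* statistical queries (CSQs), which estimate $\mathbf E_D[fg]$ for the target $f$ and a chosen function $g$. He then answered Valiant's question at two extremes. For one fixed distribution the answer is positive, because the part of a query that does not depend on the label can be computed without the oracle [BF02]. (The resulting algorithm is non-uniform if the distribution cannot be sampled efficiently.) For the class of all distributions the answer is negative: decision lists and halfspaces are not even weakly evolvable.

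The positive result builds the environment into the mutation algorithm. The negative result relies on distributions from communication complexity [GHR92, BVdW07, She07], whose attributes may be correlated in any way that hides the target. Feldman's definitions also cover intermediate families, and the example he names is the family of product distributions. Here there are grounds for optimism. The environment has only $n$ unknown parameters, and it has no correlations to exploit. Kanade, Valiant and Vaughan showed that homogeneous halfspaces are evolvable over a family of product normal distributions [KVV10].

Later lower bounds do not settle this case. Feldman showed that conjunctions cannot be evolved distribution-independently to subconstant error [Fel11]. His distributions are within a factor 3 of uniform, but they are not product distributions, and conjunctions remain weakly evolvable. Chen *et al.* carried this bound over to learning with Massart noise [CKMY20]. Gollakota, Karmalkar and Klivans derived CSQ lower bounds from threshold degree [GKK20], and Patel separated SQ learning from dimension complexity [Pat26]. Both works concern the class of all distributions. We know of no earlier separation of SQ learning from evolvability over product distributions.

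### 1.1 Our Contribution

Let $\mathcal P_\delta$ be the family of product distributions on $\{-1,1\}^n$ with $|\mathbf E[x_i]|\le\delta$ for all $i$. A weak CSQ algorithm has *cost* $T$ if it asks at most $T$ queries of tolerance at least $1/T$ and, with probability at least $1/2$, outputs a hypothesis with correlation at least $1/T$ with the target. Its running time is unrestricted. Our main result is the following.

**Theorem 1.1** *There are a constant $c_0>0$ and an efficiently evaluatable concept class $\mathcal C^*$ with the following properties.*

1. *$\mathcal C^*$ is SQ learnable over all distributions in time polynomial in $n$ and $1/\epsilon$.*
2. *For all $n$ and $\delta\in(0,1]$ with $\delta^2n\ge1/c_0$, every weak CSQ algorithm for $\mathcal C^*_n$ over $\mathcal P_\delta$ has cost at least $e^{c_0\delta^2n}$.*

*In particular, $\mathcal C^*$ is not weakly evolvable over $\mathcal P_\delta$ if $\delta=\omega(\sqrt{\log n/n})$.*

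Thus an exponential bound, like the one in [Fel08] for halfspaces, already holds for independent bits that are each within one percent of fair. SQ learnable classes are evolvable when selection uses quadratic loss [Fel09], so the theorem also separates the two fitness measures over these distributions.

Each concept in $\mathcal C^*$ equals a sign pattern inside a Hamming ball and is constant outside it. The patterns of nearby centers agree up to one global sign. An SQ algorithm locates the ball approximately and so obtains the pattern up to that sign. A CSQ algorithm must find a correlated function before it learns anything about the location. For this it would have to combine many local patterns into one function. The signs prevent that, much as local orientations of a Möbius band fail to combine into a global one.

We obtain such patterns from locally testable codes of constant rate, distance and locality [DEL+22, PK22], in the form given by Lin and Hsieh [LH22a]. A related obstruction, in which covering spaces defeat agreement tests, appears in work of Dikstein and Dinur [DD24].

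Two positive results show that Theorem 1.1 cannot be improved much.

**Theorem 1.2** *Let $\mathcal C$ be efficiently SQ learnable over the uniform distribution, and let $\sqrt{\log n/n}\le\delta\le1/2$. Then $\mathcal C$ has a weak CSQ algorithm over $\mathcal P_\delta$ of cost $e^{O(\delta^2n\log(1/\delta))}$.*

**Theorem 1.3** *Let $\mathcal C$ be efficiently SQ learnable over all distributions, let $\alpha>0$ be a constant, and let $\delta\le n^{-1/2-\alpha}$. Then a polynomial-time CSQ algorithm, and hence an evolutionary algorithm, reaches performance $1-O(n^{-\alpha/2})$ for $\mathcal C$ over $\mathcal P_\delta$.*

Theorem 1.3 does not follow from closeness to the uniform distribution. The distance can be of order $n^{-\alpha}$, while the SQ algorithm may need a far smaller tolerance.

Together, Theorems 1.1 and 1.3 locate a threshold for classes that are SQ learnable over all distributions. For any constant accuracy, Feldman's positive answer survives unknown biases of size $n^{-1/2-\alpha}$ and fails for biases of size $n^{-1/2+\alpha}$.

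### 1.2 Organization

Section 2 gives the definitions. Section 3 constructs $\mathcal C^*$ and its SQ algorithm, and Section 4 proves the lower bound. Section 5 proves Theorems 1.2 and 1.3. Appendix A constructs the codes.

## 2 Models and Notation

The domain is $X=\{-1,1\}^n$ and $U$ is the uniform distribution on it. We write $\chi_S(x)=\prod_{i\in S}x_i$. Vectors over $\mathbb F_2$ are identified with their supports, and $|u|$ is the Hamming weight. Concepts take values in $\{-1,1\}$ and hypotheses in $[-1,1]$. The *performance* of $h$ is $\mathbf E_D[fh]$.

### 2.1 Statistical Queries

A statistical query is a function $\psi:X\times\{-1,1\}\to[-1,1]$ together with a tolerance $\tau$. Any number within $\tau$ of $\mathbf E_D[\psi(x,f(x))]$ is a valid answer. The query is correlational if $\psi(x,b)=b\,g(x)$.

An algorithm learns $\mathcal C$ over a family $\mathcal D$ if, for every $f\in\mathcal C$, $D\in\mathcal D$ and valid oracle, it reaches performance $1-\epsilon$ with probability at least $1/2$. It has no other access to $f$ or $D$. It is efficient if its running time, the evaluation time of its queries and hypothesis, and $1/\tau$ are polynomial in $n$ and $1/\epsilon$.

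We use the standard fact that halfspaces with a margin are SQ learnable (*cf.* [BFKV97, Fel11]).

**Fact 2.1** *Suppose that $\phi:X\to[-1,1]^d$ is known and efficiently computable, and that $f(x)\langle w,\phi(x)\rangle\ge1$ for all $x$ and some $w$ with $\|w\|_2\le B$. Then $f$ is SQ learnable over every distribution, deterministically, in time polynomial in $n,d,B,1/\epsilon$.*

For instance, one can run projected subgradient descent on the hinge loss. Each coordinate of a subgradient is one statistical query.

### 2.2 Evolvability

An evolutionary algorithm consists of a representation class and an efficient mutation rule. In each generation, selection uses empirical performance to pick a beneficial mutation if there is one, and a neutral one otherwise. All resources must be polynomial. Weak evolvability asks only for inverse-polynomial performance. We need the model only through the following results.

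**Fact 2.2 ([Fel08, Theorems 1.1, 3.2, 4.1])** *A class is evolvable over $\mathcal D$ if and only if it is efficiently CSQ learnable over $\mathcal D$. A class that is efficiently SQ learnable over $U$ is efficiently CSQ learnable over $U$.*

The simulations behind the first statement treat each accuracy separately. They preserve weak learning, and they turn performance $1-\epsilon$ into performance $1-O(\epsilon)$.

The next lemma is the argument of [Fel08, Theorem 5.3], stated for randomized algorithms.

**Lemma 2.3** *Let $\mathcal A$ be a weak CSQ algorithm of cost $T$ for $\mathcal C$ over $\mathcal D$. Run it with every answer equal to 0. Let $W$ consist of its queries, up to the first $T$, and its hypothesis if it outputs one. For every $f\in\mathcal C$ and $D\in\mathcal D$, with probability at least $1/2$ some $g\in W$ has $|\mathbf E_D[fg]|\ge1/T$.*

**Proof:** Consider the valid oracle that answers 0 when the correlation is below $1/T$ in absolute value, and answers exactly otherwise. Suppose that $\mathcal A$ succeeds against it. If some answer is nonzero, then the first such query lies in $W$. Otherwise the hypothesis lies in $W$. □

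## 3 A Class Learnable from Statistical Queries

### 3.1 The Construction

The following lemma lists the properties of the codes that we need. It is proved in Appendix A.

**Lemma 3.1** *There are an integer $K\ge1$ and a constant $\rho\in(0,1)$ such that for every prime $p$ one can construct, in time polynomial in $p$, a matrix $H\in\mathbb F_2^{M\times N}$ with $p^3/K\le N\le Kp^3$ and $M\le N/2$. With $Y=\{He:e\in\mathbb F_2^N\}$, the following hold.*

- *(a) Every row and every column of $H$ has at most $K$ ones.*
- *(b) If $He=0$ and $e\ne0$, then $|e|>\rho N$.*
- *(c) There is a polynomial-time map $\Lambda:\mathbb F_2^M\to\mathbb F_2^N$ such that $H\Lambda(u)=u$ and $|\Lambda(u)|\le K|u|$ for all $u\in Y$ with $|u|\le\rho N$.*
- *(d) There is a polynomial-time map $\pi:\mathbb F_2^M\to\mathbb F_2^M$ such that $\pi(z)\in Y$ and $|\pi(z)+y|\le K|z+y|$ whenever $y\in Y$ and $|z+y|\le\rho N$.*

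We also fix an ordinary error-correcting code $\mathrm{Enc}:\mathbb F_2^N\to\mathbb F_2^{KN}$ with polynomial-time encoding and polynomial-time correction of $\rho N$ errors [Spi96]. This is possible after increasing $K$ and decreasing $\rho$. Set
$$m=M+KN,\qquad R=\lfloor \rho N/(8K^4)\rfloor .$$
For $y\in Y$ and $\ell\in\mathbb F_2^N$ define the *pattern* $s_{y,\ell}:\mathbb F_2^M\to\{-1,1\}$ and the *center* $c_{y,\ell}\in\mathbb F_2^m$ by
$$s_{y,\ell}(z)=(-1)^{\langle\ell,\ \Lambda(y+\pi(z))\rangle},\qquad c_{y,\ell}=(y,\mathrm{Enc}(\ell)).$$

Let $r$ be an odd integer with $mr\le n$. Split the first $mr$ variables into $m$ blocks of size $r$. Define $v(x)\in\mathbb F_2^m$ so that $(-1)^{v_j(x)}$ is the majority value in block $j$. Let $z(x)$ consist of the first $M$ coordinates of $v(x)$.

**Definition 3.2** *The class $\mathcal C^*_n$ consists of the constant 1 and, for all $p,r,y,\ell$ as above, the functions*
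$$f_{y,\ell}(x)=\begin{cases}s_{y,\ell}(z(x))&\text{if }|v(x)+c_{y,\ell}|\le R,\\ 1&\text{otherwise.}\end{cases}$$

Each concept has a description of length $O(n)$ and can be evaluated in polynomial time. Both parts of Theorem 1.1 rest on the following rule for moving the center.

**Lemma 3.3** *If $y\in Y$, $|z+y|\le R$ and $|t|\le3K^2R$, then*
$$s_{y+Ht,\ell}(z)=(-1)^{\langle\ell,t\rangle}s_{y,\ell}(z).$$

**Proof:** Let $u=y+\pi(z)$ and $u'=u+Ht$. By (d) and (a), both lie in $Y$, with $|u|\le KR$ and $|u'|\le4K^3R\le\rho N$. By (c), the vector $\Lambda(u)+\Lambda(u')+t$ lies in the kernel of $H$. Its weight is at most $K^2R+4K^4R+3K^2R\le\rho N$, so it is zero by (b). Take its inner product with $\ell$. □

### 3.2 The Learning Algorithm

**Theorem 3.4** *$\mathcal C^*$ is efficiently SQ learnable over all distributions.*

**Proof:** It suffices to produce polynomially many hypotheses, one of which has performance at least $1-\epsilon/2$. We then test them with tolerance $\epsilon/4$ and output the best. There are at most $n^2$ pairs $(p,r)$ and we can try each with a time limit, so assume that the correct pair is known.

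Let $P=\mathbf{Pr}_D[f=-1]$. If $P<\epsilon/4$, the constant 1 is a good hypothesis. Otherwise $f=f_{y,\ell}$ for some $y$ and $\ell$. Write $c=c_{y,\ell}$.

For each $j\in[m]$ and $b\in\mathbb F_2$, estimate $\mathbf{Pr}[f=-1,\ v_j=b]$ within $\epsilon/24$. Let $v_j^\circ$ be the value of $b$ with the larger estimate. If $v_j^\circ\ne c_j$, then
$$\mathbf{Pr}[f=-1,\ v_j\ne c_j]\ge P/2-\epsilon/24\ge P/3 .$$
Every negative example lies in the ball around $c$, so these probabilities sum over $j$ to at most $RP$. Hence $|v^\circ+c|\le3R$.

Decoding the last $KN$ coordinates of $v^\circ$ gives $\ell$. Applying $\pi$ to the first $M$ coordinates gives $y'\in Y$ with $|y+y'|\le3KR$. By (c), $y'=y+Ht$ for some $t$ with $|t|\le3K^2R$. By Lemma 3.3 there is a sign $\sigma$ such that $s_{y,\ell}=\sigma s_{y',\ell}$ throughout the ball. Therefore, for every $x\in X$,
$$f(x)=\operatorname{sign}\Big(|v(x)+c|-R-\tfrac12+(R+1)\,\frac{1+\sigma s_{y',\ell}(z(x))}{2}\Big).$$
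The expression in parentheses is an affine function of the known features $v_1(x),\dots,v_m(x)\in\{0,1\}$ and $s_{y',\ell}(z(x))$. Its coefficients are $O(m)$, and its absolute value is always at least $1/2$. Fact 2.1 now gives the required hypothesis. □

## 4 Limitations on Evolvability over Product Distributions

We show that no fixed function is correlated with a random target under the product distribution associated with that target.

**Lemma 4.1** *There is a constant $c_1>0$ such that the following holds whenever $\delta\le1$ and $\delta^2n$ exceeds a sufficiently large constant. There is a random pair $(f,D)\in\mathcal C_n^*\times\mathcal P_\delta$ such that for every $g:X\to[-1,1]$,*
$$\mathbf E_{(f,D)}\big|\mathbf E_D[fg]\big|\le e^{-c_1\delta^2n}.$$

**Proof:** *Parameters.* Define the constants
$$\theta=\rho/(100K^5),\qquad A=2\ln(1/\theta),\qquad \omega=\theta^4/2 .$$
Let $r$ be the least odd integer with $r\ge4A/\delta^2$, and let $\beta=\sqrt{A/r}\le\delta/2$. Since $m\le2K^2p^3$, Bertrand's postulate gives a prime $p$ with $mr\le n$ and $N=\Omega(n/r)=\Omega(\delta^2n)$. We may assume that $N$ is large, so that $R\ge4\theta m$ and, by (b), $H$ has no zero column.

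The row space of $H$ has at most $2^{N/2}$ elements, and a Hamming ball of radius $N/10$ has at most $2^{0.47N}$. Fix $\ell$ at distance more than $N/10$ from the row space.

*The random pair.* Choose $e\in\mathbb F_2^N$ uniformly and let $y=He$. The target is $f_y=f_{y,\ell}$. Write $c(e)=c_{He,\ell}$. Under $D_y$ the variables are independent, those in block $j$ have mean $\beta(-1)^{c_j(e)}$, and those outside the blocks are uniform. Thus $D_y\in\mathcal P_\delta$.

Let $P_0$ and $P_1$ be the two possible laws of a block. Under either law, Hoeffding's inequality gives $\mathbf{Pr}[v_j\ne c_j(e)]\le e^{-\beta^2r/2}=\theta$. The two laws also overlap. By Cauchy–Schwarz,
$$\sum\min(P_0,P_1)\ \ge\ \tfrac12\Big(\sum\sqrt{P_0P_1}\Big)^2=\tfrac12(1-\beta^2)^r\ \ge\ \tfrac12e^{-2A}=\omega .$$
Hence $P_b=\omega Q+(1-\omega)Q_b$ for some distributions $Q,Q_0,Q_1$.

We can therefore sample $x\sim D_y$ as follows. Independently of $e$, form $J\subseteq[m]$ by including each index independently with probability $\omega$. Draw block $j$ from $Q$ if $j\in J$, and from $Q_{c_j(e)}$ otherwise.

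Let $\mathcal G$ be the event that at most $R$ indices $j$ satisfy $j\in J$ or $v_j(x)\ne c_j(e)$. Given $e$, these $m$ conditions are independent, and each has probability at most $2\theta$. Hence
$$\mathbf{Pr}[\neg\mathcal G]\le e^{-8\theta^2m}.\tag{1}$$

*A symmetry.* Let $I\subseteq[N]$ be the set of columns of $H$ whose support lies in $J$. Given $(e,J,x)$, choose $t$ uniformly among the vectors supported on $I$. The centers $c(e)$ and $c(e+t)$ agree outside $J$. It follows that $(e+t,J,x)$ has the same law as $(e,J,x)$, and that $\mathcal G$ holds for one of these triples exactly when it holds for the other.

On $\mathcal G$, the point $v(x)$ lies in both balls, and $|t|\le|I|\le K|J|\le KR$. By Lemma 3.3, the quantity
$$\Gamma(e,J,x)=\mathbf 1_{\mathcal G}\cdot g(x)\,f_{He}(x)\,(-1)^{\langle\ell,e\rangle}$$
is unchanged when $e$ is replaced by $e+t$.

Let $\sigma(y)\in\{-1,1\}$ be the sign of $\mathbf E_{D_y}[f_yg]$, and put
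$$\xi(e)=\sigma(He)(-1)^{\langle\ell,e\rangle},\qquad \xi_I(e)=\mathbf E_t[\xi(e+t)].$$
Using the symmetry and then $|\Gamma|\le1$, we obtain
$$\mathbf E_y\big|\mathbf E_{D_y}[f_yg]\big|-\mathbf{Pr}[\neg\mathcal G]\ \le\ \mathbf E[\xi(e)\Gamma]=\mathbf E[\xi_I(e)\Gamma]\ \le\ \sqrt{\mathbf E[\xi_I(e)^2]}.\tag{2}$$

*The Fourier support of $\xi$.* A function of $He$ has its Fourier support in the row space of $H$. (Khot and Naor use this observation for quotients of the cube by codes [KN06].) The support of $\hat\xi$ therefore lies in the translate of the row space by $\ell$. So $\hat\xi(S)\neq0$ implies $|S|>N/10$.

Averaging over $t$ removes exactly the characters that meet $I$. Since $I$ is independent of $e$,
$$\mathbf E[\xi_I(e)^2]=\sum_S\hat\xi(S)^2\,\mathbf{Pr}[S\cap I=\emptyset].$$
By (a), a set of more than $N/10$ columns contains at least $N/(10K^2)$ columns with pairwise disjoint supports. These belong to $I$ independently, each with probability at least $\omega^K$. By Parseval's identity,
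$$\mathbf E[\xi_I(e)^2]\le\exp\big(-\omega^KN/(10K^2)\big).\tag{3}$$
The lemma follows from (1), (2), (3) and $m\ge N=\Omega(\delta^2n)$. □

**Proof of Theorem 1.1:** Part 1 is Theorem 3.4. For part 2, take an algorithm of cost $T$ and let $W$ be the set in Lemma 2.3. It has at most $T+1$ elements and is independent of the pair in Lemma 4.1. Markov's inequality and a union bound give
$$1/2\le(T+1)\,T\,e^{-c_1\delta^2n}.$$
This proves part 2 for a small enough $c_0$. If $\delta^2n=\omega(\log n)$, the cost is superpolynomial, and Fact 2.2 rules out weak evolvability. □

## 5 Learning over Nearly Uniform Product Distributions

Throughout this section, $D\in\mathcal P_\delta$ has means $\mu_i$. Its density with respect to $U$ is $\Phi(x)=\prod_i(1+\mu_ix_i)$.

### 5.1 Weak Learning

We undo the unknown density with a polynomial of low degree, using the orthogonal basis of a product distribution [FJS91].

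**Proof of Theorem 1.2:** By Fact 2.2, $\mathcal C$ has a weak CSQ algorithm over $U$ of cost $T=\mathrm{poly}(n)$. Form the set $W$ of Lemma 2.3. With probability at least $1/2$, some $g\in W$ satisfies $|\mathbf E_D[fg/\Phi]|=|\mathbf E_U[fg]|\ge1/T$.

We have
$$\frac1\Phi=\prod_i(1+\zeta_i),\qquad\text{where }\ \zeta_i=\frac{\mu_i(\mu_i-x_i)}{1-\mu_i^2}.$$
Under $D$ the $\zeta_i$ are independent, with mean 0 and variance at most $2\delta^2$. Let
$$\lambda=2\delta^2n,\qquad k=\lceil2e\lambda+2\log_2T+2\rceil,\qquad q=\sum_{|S|\le k}\prod_{i\in S}\zeta_i .$$
By orthogonality,
$$\mathbf E_D[(1/\Phi-q)^2]\le\sum_{j>k}\lambda^j/j!\le2^{-k}\le1/(4T^2).$$
Hence $|\mathbf E_D[fgq]|\ge1/(2T)$.

The absolute values of the two coefficients of $\zeta_i$ sum to $|\mu_i|/(1-|\mu_i|)\le1$. Those of $q$ therefore sum to at most $B=\sum_{j\le k}\binom nj$. So some $S$ with $|S|\le k$ has $|\mathbf E_D[fg\chi_S]|\ge1/(2TB)$.

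Query $g\chi_S$ for all $g\in W$ and $|S|\le k$, with tolerance $1/(6TB)$. Output the query whose answer is largest in absolute value, multiplied by the sign of that answer. The cost is at most $6TB$. Since $\delta^2n\ge\log n$, we have $k=\Theta(\delta^2n)$ and $6TB=e^{O(\delta^2n\log(1/\delta))}$. □

### 5.2 Learning to Small Error

We fit a model $\phi$ to the function $F=f\Phi$ by gradient steps, as in [TTV09, Fel12]. If $|\phi|$ is noticeably below 1 on a large region, we reweight that region so that the labels look random. A similar reweighting is used to derive hard-core distributions from calibrated predictors [CDV24]. The SQ algorithm must then expose an error in the model. The weights depend on the unknown $\Phi$, so we use them only in the analysis.

**Proof of Theorem 1.3:** Assume that $n$ is large and let $\epsilon=n^{-\alpha/2}$. Let $\mathcal A$ be the SQ algorithm, run to reach performance $1/2$. Let $T=\mathrm{poly}(n)\ge2$ bound its resources. Inner products and norms are taken under $U$. A CSQ for $g$ thus estimates $\langle F,g\rangle$, and $\|F\|^2=\prod_i(1+\mu_i^2)\le2$.

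*Expanding the density.* Write $\Phi=e^L$, where
$$L(x)=\sum_i\big(\tfrac12\ln(1-\mu_i^2)+x_i\operatorname{artanh}\mu_i\big).$$
The absolute values of the coefficients of $L$ sum to at most $n$. Let $X_0=\{x:|L(x)|\le n^{-3\alpha/4}\}$. By Hoeffding's inequality, the complement of $X_0$ has probability $e^{-n^{\Omega(1)}}$ under $U$. By Cauchy–Schwarz, the same holds under $D$.

For real $u$ with $|u|\le1-\epsilon$, write $1/(e^\zeta+u)=\sum_ja_j(u)\zeta^j$. On the complex disk $|\zeta|\le\epsilon/4$ we have $|e^\zeta+u|\ge\epsilon/2$. Cauchy's estimate gives $|a_j(u)|\le(4/\epsilon)^{j+1}$.

On $X_0$ we have $4|L|/\epsilon\le4n^{-\alpha/4}$. So there is a constant $k$ such that
$$\Big|\frac1{\Phi(x)+u}-\sum_{j\le k}a_j(u)L(x)^j\Big|\le\frac{\epsilon}{100T}\qquad\text{for }x\in X_0,\ |u|\le1-\epsilon.\tag{4}$$
Let $\eta$ be the largest power of 2 with $2\eta(k+1)(4n/\epsilon)^{k+1}\le\epsilon/(100T)$. Then $1/\eta=\mathrm{poly}(n)$.

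*Tests.* Given $\phi:X\to\mathbb R$, let $B=\{x:|\phi(x)|\le1-\epsilon\}$. For a query $\psi$, let $\bar\psi$ be its mean when $x$ is uniform in $B$ and the label is an independent fair sign. The *tests* of $\psi$ are the functions
$$\mathbf 1_B(x)\,\psi(x,b)\,(\epsilon/4)^{j+1}a_j(b\phi(x))\,\chi_S(x),\qquad b=\pm1,\quad 0\le j\le k,\quad |S|\le k .$$
There are polynomially many of them, and each is bounded by 1.

Simulate $\mathcal A$ within its resource bounds, answering each query $\psi$ by a number within $1/(2T)$ of $\bar\psi$. Let $\Psi$ consist of its queries, the constant query 1, and the query $b\,h(x)$ for its hypothesis $h$, if it outputs one.

**Claim 5.1** *If $U(B)\ge\epsilon$, then with probability at least $1/2$ some test $g$ of a member of $\Psi$ has $|\langle F-\phi,g\rangle|\ge2\eta$.*

**Proof:** Let $q=\mathbf 1_{B\cap X_0}\Phi/(\Phi+f\phi)$. This function is positive on $B\cap X_0$, because $\Phi\ge1-\epsilon/2$ there. Let $D'$ be the distribution proportional to $q$. It does not depend on the coins of $\mathcal A$.

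Since $\Phi\cdot\mathbf 1[f=b]=(\Phi+bF)/2$, every query $\psi$ satisfies
$$\mathbf E_U[q\,\psi(x,f(x))]=\sum_{b=\pm1}\mathbf E_U\Big[\mathbf 1_{B\cap X_0}\,\psi(x,b)\Big(\frac12+\frac{b(F-\phi)}{2(\Phi+b\phi)}\Big)\Big].$$
Call $\psi$ *quiet* if all its tests have $|\langle F-\phi,g\rangle|<2\eta$. For a quiet $\psi$ we estimate the right side in three steps.

1. Replace $1/(\Phi+b\phi)$ by the polynomial in (4). Since $|F-\phi|\le3$ on $B\cap X_0$, the error is at most $3\epsilon/(100T)$.
2. Replace $B\cap X_0$ by $B$. The integrand is now at most $\mathrm{poly}(n)(\Phi+1)$ in absolute value, so the error is $e^{-n^{\Omega(1)}}$.
3. Expand each $L^j$ in monomials. The terms containing $F-\phi$ become multiples of correlations with tests. By the choice of $\eta$, they total at most $\epsilon/(100T)$ in absolute value.

What remains is $U(B)\bar\psi$. Hence
$$\big|\mathbf E_U[q\,\psi(x,f(x))]-U(B)\bar\psi\big|\le U(B)/(8T).$$
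If the constant query is also quiet, we can divide by $\mathbf E_U[q]$ to get
$$\big|\mathbf E_{D'}[\psi(x,f(x))]-\bar\psi\big|\le\frac2{8T-1}\le\frac1{2T}.\tag{5}$$

Consider the oracle for $(f,D')$ that gives the simulated answer when that answer is valid, and the exact value otherwise. With probability at least $1/2$, $\mathcal A$ succeeds against it. Suppose that it does, and that all members of $\Psi$ are quiet. By (5) this run coincides with the simulation. The query $b\,h(x)$ has $\bar\psi=0$, so (5) also gives $\mathbf E_{D'}[fh]\le1/(2T)<1/2$. This is a contradiction. □(Cl. 5.1)

*The algorithm.* Start with $\phi=0$ and repeat the following steps.

1. Start a list with the function $\operatorname{sign}\phi$. Estimate $U(B)$ within $\epsilon/2$. If the estimate is at least $3\epsilon/2$, run the simulation $n$ times and add all the resulting tests, with values rounded to multiples of $\eta/2$.
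2. For each listed $g$, estimate $\langle F-\phi,g\rangle$ within $\eta/4$. This takes one CSQ and samples from $U$.
3. If some estimate is at least $3\eta/4$ in absolute value, add $\pm(\eta/2)g$ to $\phi$, with the sign of the estimate. Otherwise output $\operatorname{sign}\phi$.

Polynomially many uniform samples make all the estimates, including those of $\bar\psi$, correct with high probability. Each update lowers $\|F-\phi\|^2$ by at least $\eta^2/4$, so there are at most $8/\eta^2$ updates. The value $\phi(x)$ has $O(\log n)$ bits and is computed by replaying the updates at $x$. The algorithm therefore runs in polynomial time.

Since $\|F-\phi\|\le\sqrt2$, rounding a test changes its correlation by less than $\eta$. By Claim 5.1, with high probability the algorithm does not stop in a round in which it runs the simulations. So when it stops, $U(B)\le2\epsilon$, and
$$\mathbf E_D[f\operatorname{sign}\phi]\ \ge\ \mathbf E_U|\phi|-\eta\ \ge\ (1-\epsilon)(1-2\epsilon)-\eta\ \ge\ 1-4\epsilon .$$
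Fact 2.2 gives the evolutionary algorithm. □(Th. 1.3)

## 6 Conclusions

Independence of the attributes is not enough to make SQ learnable classes evolvable. For classes that are SQ learnable over all distributions, the uncertainty that can always be tolerated around the uniform distribution, at constant accuracy, is $n^{-1/2\pm o(1)}$ per attribute.

Three questions remain open. The exponents in Theorems 1.1 and 1.2 differ by a factor $\log(1/\delta)$. Theorem 1.3 reaches error $O(n^{-\alpha/2})$, and we do not know whether every inverse-polynomial error is attainable for the same $\delta$. Finally, $\mathcal C^*$ was designed for the lower bound, and the constant $c_0$ is very small. It would be interesting to find a familiar class with the same behavior.

## A Construction of the Codes

We prove Lemma 3.1. The ideas in this appendix are not new. We take the balanced product [BE21] of two lossless expanders, following Lin and Hsieh [LH22a], and decode by flipping small sets [LTZ15, LH22b]. The expanders follow [Gol24, CRT23]. We give a full proof because we need all four properties, with efficient algorithms, for one matrix.

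Let $G=\mathrm{SL}_2(\mathbb F_p)$, so that $|G|=\Theta(p^3)$. We use two standard facts.

- For every $\lambda>0$ there is an explicit symmetric multiset $\Sigma\subseteq G$, of size independent of $p$, whose Cayley graph has all nontrivial normalized eigenvalues at most $\lambda$ in absolute value. This follows from Selberg's theorem by adding loops and taking powers [Lub94].
- For every $\eta'>0$ and $k$ there are $d_0$ and $\gamma>0$ with the following property. For all large $Z$, some bipartite graph has $Z$ left vertices of degree $d_0$ and $\lfloor Z/(4k)\rfloor$ right vertices, and every left set $S$ with $|S|\le\gamma Z$ has at least $(1-\eta')d_0|S|$ neighbors. A random graph works (*cf.* [HLW06]). We call this graph the *gadget*.

A *unique neighbor* of a set is a vertex adjacent to exactly one of its elements.

**Lemma A.1** *For every $\eta\in(0,1)$ there are constants $d,d',\kappa>0$ and finite sets $P,Q$ with $|Q|\le|P|/4$ such that the following holds. For every $p$ one can efficiently construct a bipartite graph on $(G\times P,\ G\times Q)$ that is invariant under left multiplication by $G$. Its left degrees equal $d$ and its right degrees are at most $d'$. Every left set $S$ with $|S|\le\kappa|G|$ has at least $(1-\eta)d|S|$ unique neighbors.*

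**Proof:** Let $\eta'=\eta/6$ and $k=\lceil1/\eta'\rceil$, and take $d_0,\gamma$ as above. Choose $\Sigma$ for $\lambda=\eta'\gamma/k^2$. Let $P=\Sigma^{k-1}$ and $Z=|P|$, repeating the elements of $\Sigma$ if needed to make $Z$ large.

View a left vertex $(g,s_1,\dots,s_{k-1})$ as the walk with $g_1=g$ and $g_{i+1}=g_is_i$. For each $h\in G$ and $i\in[k]$, the walks with $g_i=h$ are indexed by $P$. Join them by a copy of the gadget to the right vertices $\{h\}\times\{i\}\times[\lfloor Z/(4k)\rfloor]$. The graph is invariant under $G$, and we can take $d=kd_0$ and $d'=Z$.

Let $\kappa=\lambda\gamma$ and $|S|\le\kappa|G|$. Call $(h,i)$ heavy if more than $\gamma Z$ walks in $S$ have $g_i=h$, and light otherwise. For each $i$ there are at most $u=|S|/(\gamma Z)\le\lambda|G|$ heavy pairs. By the expander mixing lemma, the number of walks that are heavy at two given positions is at most
$$Z(u^2/|G|+\lambda u)\le2\lambda|S|/\gamma .$$
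So all but $\eta'|S|$ walks in $S$ are light at $k-1$ or more positions. The gadgets at light pairs then give $S$ at least $(1-\eta')^3d|S|\ge(1-\eta/2)d|S|$ neighbors. Only $d|S|$ edges leave $S$, so at least $(1-\eta)d|S|$ of these neighbors are unique. □

**The product.** Let $\eta=1/20$. Apply Lemma A.1 with $\eta_2=\eta$ to get a graph $\Gamma_2$ on $(L_2,R_2)$ with degrees $d_2,d_2'$. Apply it again with $\eta_1=\eta/d_2'$ to get $\Gamma_1$ on $(L_1,R_1)$ with degrees $d_1,d_1'$. Let $\Delta$ bound all four degrees, and let $\kappa$ be the smaller of the two constants. Take orbits under the diagonal action of $G$:
$$V=(L_1\times L_2)/G,\quad V_1=(R_1\times L_2)/G,\quad V_2=(L_1\times R_2)/G,\quad W=(R_1\times R_2)/G.$$

An edge moves one coordinate along an edge of its graph. The action on each coordinate is free, so the group element of the other coordinate can be normalized to 1. Hence the graphs on $(V,V_1)$ and $(V_2,W)$ are disjoint unions of copies of $\Gamma_1$. Those on $(V,V_2)$ and $(V_1,W)$ are disjoint unions of copies of $\Gamma_2$.

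A *square* is the orbit of a pair consisting of an edge of $\Gamma_1$ and an edge of $\Gamma_2$. It has corners $v\in V$, $a\in V_1$, $b\in V_2$ and $w\in W$. By freeness, every path of one of the forms $avb$, $awb$, $vaw$, $vbw$ lies in exactly one square.

Let $H:\mathbb F_2^V\to\mathbb F_2^{V_1\cup V_2}$ and $\partial:\mathbb F_2^{V_1\cup V_2}\to\mathbb F_2^W$ be the adjacency maps. Squares match the paths $vaw$ with the paths $vbw$, so $\partial H=0$. We have $N=|V|=\Theta(|G|)$ and $M=|V_1|+|V_2|\le N/2$. Property (a) is immediate. Property (b) holds because a nonempty set of at most $\kappa|G|$ vertices of $V$ has a unique neighbor.

**Decoding.** Write a word as $\nu=A\cup B$ with $A\subseteq V_1$ and $B\subseteq V_2$. Let $\|\nu\|=d_2|A|+d_1|B|$, which is the number of edges from $\nu$ to $W$. Call $\nu$ *reduced* if adding a column of $H$ never lowers $\|\nu\|$. If $v$ has $a_v$ neighbors in $A$ and $b_v$ neighbors in $B$, this means that
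$$d_2a_v+d_1b_v\le d_1d_2\qquad\text{for all }v\in V.\tag{6}$$
A *flip* is a single element of $V_1\cup V_2$ or a set of neighbors of one vertex of $V$. There are $O(N)$ flips.

**Lemma A.2** *If $\nu$ is reduced and $0<|\nu|\le\kappa|G|/\Delta$, then some flip $F$ satisfies $|\partial(\nu+F)|<|\partial\nu|$. In particular, $\partial\nu\ne0$.*

**Proof:** The set $S\subseteq V$ of neighbors of $\nu$ has size at most $\kappa|G|$. In every nonempty subset of $S$, some vertex is adjacent to at least $(1-\eta_1)d_1$ unique neighbors of that subset in $V_1$. Assign them to this vertex, remove the vertex, and repeat. Each $v\in S$ receives all but at most $\eta_1d_1$ of its neighbors in $V_1$, and the assigned sets are disjoint. Do the same in $V_2$.

Let $A_v\subseteq A$ and $B_v\subseteq B$ be the elements of $\nu$ assigned to $v$. The sets $A_v\cup B_v$ and the remaining singletons partition $\nu$ into flips, which we call *parts*.

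Consider the $\|\nu\|$ edges from $\nu$ to $W$. Let $E$ be the number that share their endpoint with another edge from the same side, $A$ or $B$. By Lemma A.1, $E\le\eta\|\nu\|$.

Let $Z$ be the number of paths $awb$ with $a\in A$ and $b\in B$. Counting squares gives $Z=\sum_va_vb_v$. At least $Z_0=\sum_v|A_v||B_v|$ of these paths have both ends in one part. Moreover,
$$Z-Z_0=\sum_v(a_v-|A_v|)b_v+\sum_v|A_v|(b_v-|B_v|)\le\eta_1d_1d_2'|B|+\eta_2d_2|A|=\eta\|\nu\| .$$
By (6) and the inequality of arithmetic and geometric means, $|A_v||B_v|\le(d_2|A_v|+d_1|B_v|)/4$. Hence $Z_0\le\|\nu\|/4$.

Call an edge *single* if it is the only edge from $\nu$ at its endpoint. Call it *paired* if its endpoint receives exactly two edges from $\nu$, both from the same part. Call it *bad* otherwise. The number of single edges is at least
$$\|\nu\|-E-2Z\ge(1/2-3\eta)\|\nu\| .$$
At most $2E$ edges end at vertices that receive at least two edges from one side. Every other bad edge lies on a path $awb$ whose ends are in different parts. So there are at most $2E+2(Z-Z_0)\le4\eta\|\nu\|$ bad edges.

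Since $\eta=1/20$, some part $F$ has more single edges than bad edges. Adding $F$ to $\nu$ removes the endpoint of each of its single edges from $\partial\nu$. It does not affect the endpoints of paired edges, and it adds at most one vertex to $\partial\nu$ for each of its bad edges. □

**Proof of Lemma 3.1:** It remains to prove (c) and (d). Choose the constant $\rho$ so that $3\Delta^4\rho N\le\kappa|G|$, and take $K$ large enough.

To compute $\Lambda(u)$, keep adding columns of $H$ that lower $\|u\|$, and return the sum of the corresponding unit vectors. There are at most $\|u\|\le\Delta|u|$ steps, and the final word is reduced and has weight at most $\Delta|u|$. If $u\in Y$ and $|u|\le\rho N$, the final word lies in $Y\subseteq\ker\partial$. By Lemma A.2 it is zero. This proves (c).

To compute $\pi(z)$, keep adding flips that lower $|\partial z|$, and return the final word $z'$. Suppose that $y\in Y$ and $|z+y|\le\rho N$. Then $|\partial z|=|\partial(z+y)|\le\Delta|z+y|$, which bounds the number of steps. Each step changes at most $2\Delta$ coordinates, so $|z'+y|\le3\Delta^2|z+y|$.

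Add columns of $H$ to $z'+y$ as above, to obtain a reduced word $\nu$. It satisfies $\partial\nu=\partial z'$ and $|\nu|\le3\Delta^3\rho N\le\kappa|G|/\Delta$. If $\nu\ne0$, Lemma A.2 gives a flip that lowers $|\partial z'|$, although the algorithm has stopped. Hence $\nu=0$ and $z'\in Y$. This proves (d). □
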